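\documentclass{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\operatorname{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\PN}{\mathrm{PN}}
\newcommand{\PU}{\mathrm{PU}}
\newcommand{\NU}{\mathrm{NU}}
\newcommand{\PNPU}{\mathrm{PNPU}}
\newcommand{\PNNU}{\mathrm{PNNU}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Mh}{\widehat{M}}

\title{A Short Proof of the Generalization Error Bounds for\\
Positive-Unlabeled and Semi-Supervised AUC Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the receiver operating characteristic curve (AUC) can be
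optimized with the help of unlabeled data and without any cluster assumption.
Sakai, Niu, and Sugiyama supported this approach with four generalization
error bounds.
However, their proof imports a theory of learning from interdependent data
and applies it to each term of each risk separately.
In this paper, we derive all four bounds from one estimate for independent
samples and one use of convexity.
The only concentration result needed is Hoeffding's lemma.
We recover the original constants whenever the bound $C_\ell$ on the loss is
at most $3$, and for every $C_\ell$ when the failure probability is at least
$\exp(-C_\ell^2)$.
We also show that the original statement is false for $C_\ell>3$ and
sufficiently small failure probabilities.
One coefficient must then be changed, and our proof gives its best possible
value.
\end{abstract}

\section{Introduction}
When one class is much rarer than the other, a classifier is commonly judged
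by its \emph{AUC}, the probability that it ranks a positive sample above a
negative one.
\citet{Sakai} showed that the AUC risk can be estimated without bias from
\emph{positive and unlabeled} (PU) data, and they obtained a semi-supervised
method by mixing this estimator with the supervised one.
Their main theoretical result, Theorems~1 and~2 of that paper, consists of
four generalization error bounds of the parametric order.

The difficulty in proving such bounds is dependence, which arises twice.
The pairs inside one empirical average share samples, and the two or three
averages that form a risk estimator share samples with one another.
The original proof treats the first kind by adapting a theorem of
\citet{Usunier} on interdependent data, and the second kind by union bounds.

In this paper, we remove both kinds in a single step.
We write the whole estimator as a linear combination of means of independent
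pairs and use the convexity of the exponential function, in the manner of
\citet{Hoeffding}.
What remains is one lemma about independent samples, which we prove in full.
This gives a single inequality, with a smaller confidence term, that covers
all four estimators.

We then examine the constants.
The original bounds multiply $\sqrt{2\log(2/\delta)}$ by $3/2$ regardless of
the upper bound $C_\ell$ on the loss.
We prove them as stated for $C_\ell\leq3$, and give a counterexample for
every $C_\ell>3$.
In the latter case, we prove them with the optimal coefficient $C_\ell/2$,
and show that no change is needed unless $\delta<\exp(-C_\ell^2)$.

\section{Preliminary}
\label{sec:prelim}
Here we recall the setting and the bounds of \citet{Sakai}.

Let $p_\rP$ and $p_\rN$ be the class-conditional densities on $\mathbb{R}^d$,
let $\theta_\rP,\theta_\rN>0$ be the class priors, and put
$p=\theta_\rP p_\rP+\theta_\rN p_\rN$.
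We observe mutually independent i.i.d.\ samples:
$\cX_\rP$ and $\bar\cX_\rP$ of size $n_\rP$ from $p_\rP$,
$\cX_\rN$ and $\bar\cX_\rN$ of size $n_\rN$ from $p_\rN$,
and $\cX_\rU$ of size $n_\rU$ from $p$.\footnote{
The second copies $\bar\cX_\rP$ and $\bar\cX_\rN$ are also used in the
analysis of \citet[Appendices~A and~B]{Sakai}.
Our Appendix~\ref{app:estimator} treats the estimator that does without them.}

Fix a measurable basis function vector $\phi\colon\mathbb{R}^d\to\mathbb{R}^b$
with $\|\phi(x)\|\leq C_\phi$ for all $x$, and let
\[
\cF:=\{f(x,x')=w^\top(\phi(x)-\phi(x')) \mid \|w\|\leq C_w\}.
\]
Let $J\subseteq[-2C_wC_\phi,2C_wC_\phi]$ be the set of values taken by the
members of $\cF$.
On $J$, the surrogate loss $\ell$ is assumed to be $L$-Lipschitz and to
satisfy $\ell_{0\text{-}1}\leq\ell\leq C_\ell$, where
$\ell_{0\text{-}1}(m)=(1-\operatorname{sign}(m))/2$.
We may assume $L>0$ and $C_\ell\geq1$.\footnote{
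If $\ell$ is constant on $J$, the estimators are exact and there is nothing
to prove.
Otherwise $L>0$, and $J=-J$ contains a negative number, at which $\ell\geq1$.}
We write
\[
K:=LC_wC_\phi, \qquad B:=\min(C_\ell,4K),
\]
so that any two values of $\ell$ on $J$ differ by at most $B$.

For independent $x^\rP\sim p_\rP$ and $x^\rN\sim p_\rN$, the generalization
error and the surrogate risk are
\[
I(f):=\E[\ell_{0\text{-}1}(f(x^\rP,x^\rN))], \qquad
R(f):=\E[\ell(f(x^\rP,x^\rN))].
\]
Let $\Ah_{\cX,\cX'}(f)$ be the average of $\ell(f(x,x'))$ over all
$x\in\cX$ and $x'\in\cX'$.
For $\gamma\in[0,1]$, the four risk estimators are
\begin{align*}
\Rh_\PU&:=\frac{1}{\theta_\rN}\Ah_{\cX_\rP,\cX_\rU}
 -\frac{\theta_\rP}{\theta_\rN}\Ah_{\cX_\rP,\bar\cX_\rP},
&\Rh^\gamma_\PNPU&:=(1-\gamma)\Ah_{\cX_\rP,\cX_\rN}+\gamma\Rh_\PU,\\
\Rh_\NU&:=\frac{1}{\theta_\rP}\Ah_{\cX_\rU,\cX_\rN}
 -\frac{\theta_\rN}{\theta_\rP}\Ah_{\cX_\rN,\bar\cX_\rN},
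&\Rh^\gamma_\PNNU&:=(1-\gamma)\Ah_{\cX_\rP,\cX_\rN}+\gamma\Rh_\NU.
\end{align*}
When we take expectations and substitute
$p=\theta_\rP p_\rP+\theta_\rN p_\rN$, the within-class terms cancel.
Hence each of these estimators $\Rh$ satisfies
\begin{equation}
\E[\Rh(f)]=R(f)\geq I(f).
\label{eq:unbiased}
\end{equation}

To state the bounds, put
\begin{align*}
S^\gamma_\PNPU&:=\frac{1-\gamma}{\sqrt{\min(n_\rP,n_\rN)}}
 +\frac{\gamma}{\theta_\rN\sqrt{\min(n_\rP,n_\rU)}}
 +\frac{\gamma\theta_\rP}{\theta_\rN\sqrt{n_\rP}},\\
S^\gamma_\PNNU&:=\frac{1-\gamma}{\sqrt{\min(n_\rP,n_\rN)}}
 +\frac{\gamma}{\theta_\rP\sqrt{\min(n_\rN,n_\rU)}}
 +\frac{\gamma\theta_\rN}{\theta_\rP\sqrt{n_\rN}},\\
h_\kappa(\delta)&:=2\sqrt2\,KC_\ell+\kappa\sqrt{2\log(2/\delta)}.
\end{align*}
Theorem~2 of \citet{Sakai} asserts that, with probability at least $1-\delta$,
\[
I(f)\leq\Rh^\gamma_\PNPU(f)+h_{3/2}(\delta/3)\,S^\gamma_\PNPU
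\quad\text{for all } f\in\cF,
\]
and likewise for PNNU.
Their Theorem~1, on $\Rh_\PU$ and $\Rh_\NU$, is the case $\gamma=1$ with
$\delta/2$ in place of $\delta/3$.

\section{Proposed Method}
\label{sec:method}
In this section, we put the four estimators into one form and compare the
resulting proof with earlier ones.

\subsection{Decomposition into Matchings}
\label{sec:matchings}
We call
\[
\Mh(f)=\frac1n\sum_{i=1}^n\ell(f(x_i,x'_i))
\]
a \emph{matching mean of size $n$} if the $n$ pairs $(x_i,x'_i)$ are i.i.d.
For a finite linear combination of matching means $\Mh_t$ of sizes $n_t$ with
deterministic nonzero coefficients, we define its \emph{scale} $S$ by
\begin{equation}
\Rh=\sum_t a_t\Mh_t, \qquad S:=\sum_t\frac{|a_t|}{\sqrt{n_t}}.
\label{eq:form}
\end{equation}
Different $\Mh_t$ may depend on one another in any way.

Let $\cX=\{x_i\}_{i=1}^n$ and $\cX'=\{x'_j\}_{j=1}^m$ be independent i.i.d.\
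samples with $n\leq m$.
Reading the second index modulo $m$, we have
\[
\Ah_{\cX,\cX'}(f)=\frac1m\sum_{r=1}^m
\Big[\frac1n\sum_{i=1}^n\ell(f(x_i,x'_{i+r}))\Big].
\]
No sample occurs twice inside a bracket, so each bracket is a matching mean.
If $n>m$, we shift the first index instead.
In both cases, $\Ah_{\cX,\cX'}$ has the form~\eqref{eq:form} with scale
$1/\sqrt{\min(n,m)}$.
Adding the terms, we see that $\Rh^\gamma_\PNPU$ and $\Rh^\gamma_\PNNU$ have
the form~\eqref{eq:form} with scales exactly $S^\gamma_\PNPU$ and
$S^\gamma_\PNNU$.

The error of $\Rh$ divided by $S$ is thus a convex combination of normalized
errors of i.i.d.\ means.
Any common bound on their exponential moments passes to it unchanged.

\subsection{Discussion about Related Work}
The proof of \citet{Sakai} starts from a modified form of Theorem~7 of
\citet{Usunier}.
That theorem rests on fractional covers of dependent data, an extension of
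McDiarmid's inequality to such covers, and a fractional Rademacher complexity
together with its empirical version.
Two further lemmas then assemble the terms by union bounds.
Of all this, we retain only the matchings, which underlie the covers.
The original derivation of the constant $2\sqrt2$ also uses
$\|\phi(x)-\phi(x')\|^2\leq\|\phi(x)\|^2+\|\phi(x')\|^2$, summed over pairs.
This is valid for nonnegative bases such as the Gaussian one, but it fails
when $\phi(x')=-\phi(x)\neq0$.
Our proof does not need it.
The published correction \citep{SakaiCorr} concerns the variance analysis,
a separate result that we do not revisit.

The shortest earlier route to a bound of this type that we know starts from
the representation of $U$-statistics by independent blocks
\citep[Section~5]{Hoeffding}.
It is surveyed by \citet{Pitcan} and was applied to uniform deviations by
\citet{CLV} and \citet{CCB}.
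For each pairwise average, one would use this representation, the usual
symmetrization, contraction, and a tail bound, and then take a union bound.
This is the closest argument to ours.
It gives the complexity term $4K$, which is too large to imply the stated
bounds when $C_\ell<\sqrt2$ and $K$ is large.
We depart from it in two places.
First, we apply convexity to the entire signed estimator, so the separate
tail bounds and the union bound disappear.
Second, the usual symmetrization swaps points between two samples and then
splits the supremum in two.
We keep the $2n$ points under one supremum and count sign flips, which
replaces $2\sqrt n$ by $\sqrt{2n}$.

The individual devices are known.
The convexity step is due to \citet{Hoeffding}, and weights proportional to
the scales appear in \citet{Janson}.
The comparison of balanced and independent signs goes back to
\citet[Lemma~3]{BM}, and the constant we use was obtained by \citet{TZB}.
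The contraction principle is from \citet{LT}, and we follow the
one-coordinate proof of \citet{MZ}.
Our contribution is their arrangement into a short and complete proof,
together with the optimal coefficient $\kappa$ for $C_\ell\geq3$.

Among later works, \citet{MP} obtained the same rate for a pairwise average
from a general theorem on nonlinear statistics, using Slepian's lemma and
with larger constants.
\citet{Kumagai} analyzed AUC maximization from biased PU data for finite
function classes.

\section{Theoretical Analyses}
In this section, we state the upper bounds and then a matching counterexample.

\subsection{Generalization Error Bounds}
Every estimator of the form~\eqref{eq:form} obeys the following bound
(see Appendix~\ref{app:upper} for the proof):
\begin{theorem}
\label{thm:general}
Let $\Rh$ and $S$ be as in Eq.~\eqref{eq:form}, and let $\delta\in(0,1)$.
With probability at least $1-\delta$, every $f\in\cF$ satisfies
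\[
\E[\Rh(f)]\leq\Rh(f)+H(\delta)\,S, \qquad
H(\delta):=2\sqrt2\,K+\frac{B}{\sqrt2}\Big(1+\sqrt{\log(1/\delta)}\Big).
\]
\end{theorem}
The factor $H(\delta)$ depends neither on the number of terms nor on their
signs.
Comparing it with $h_\kappa$ gives the bounds in their original form
(see again Appendix~\ref{app:upper}):
\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$ and $\gamma\in[0,1]$, and set
\[
\kappa:=\begin{cases}
3/2 & \text{if } C_\ell\leq3 \text{ or } \delta\geq\exp(-C_\ell^2),\\
C_\ell/2 & \text{otherwise}.
\end{cases}
\]
Each of the following holds with probability at least $1-\delta$,
simultaneously for all $f\in\cF$:
\begin{align}
I(f)&\leq\Rh^\gamma_\PNPU(f)+h_\kappa(\delta/2)\,S^\gamma_\PNPU,
\label{eq:pnpu}\\
I(f)&\leq\Rh^\gamma_\PNNU(f)+h_\kappa(\delta/2)\,S^\gamma_\PNNU.
\label{eq:pnnu}
\end{align}
\end{theorem}
When $\kappa=3/2$, the case $\gamma=1$ is Theorem~1 of \citet{Sakai}, and
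their Theorem~2 follows from $h_\kappa(\delta/2)\leq h_\kappa(\delta/3)$.
For instance, the squared loss with $C_wC_\phi=1$ and $C_\ell=9$ has the
original constants for all $\delta\geq e^{-81}$.
For either value of $\kappa$, the rate is the original
$\mathcal{O}_p(n_\rP^{-1/2}+n_\rN^{-1/2}+n_\rU^{-1/2})$, without $n_\rN$ in
the PU case and without $n_\rP$ in the NU case.

\subsection{Optimality of the Confidence Term}
The second value of $\kappa$ cannot be avoided
(see Appendix~\ref{app:lower} for the proof):
\begin{theorem}
\label{thm:lower}
For every $C\geq1$, there is an instance of the setting of
Section~\ref{sec:prelim} with $C_\ell=C$ and the following property.
Let $0<\kappa<C/2$ and $\gamma\in(0,1]$.
For every sufficiently small $\delta>0$, there are sample sizes for which
each of Eqs.~\eqref{eq:pnpu} and~\eqref{eq:pnnu} fails with probability
greater than $\delta$, even if $h_\kappa(\delta/2)$ is enlarged to
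$h_\kappa(\delta/3)$.
\end{theorem}
Consequently, the four original bounds hold for all instances with a given
$C_\ell$ and for all $\delta$ if and only if $C_\ell\leq3$.
For $C_\ell\geq3$, the smallest coefficient valid for all instances and all
$\delta$ is $C_\ell/2$.

\section{Conclusions}
We reduced the generalization error bounds for PU and semi-supervised AUC
optimization to one estimate for independent pairs.
A single use of convexity absorbed the dependence both within and between the
terms of the risk estimators.
The argument proves the bounds of \citet{Sakai} for every $C_\ell$ for which
they are true, and gives the optimal replacement of the coefficient $3/2$ for
every other $C_\ell$.

\appendix

\section{Risk Estimator without Additional Samples}
\label{app:estimator}
In their implementation, \citet{Sakai} replace $\Ah_{\cX_\rP,\bar\cX_\rP}$ by
the average of $\ell(f(x^\rP_i,x^\rP_j))$ over $i\neq j$, where $n_\rP\geq2$.
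By symmetry, this equals the average, over all permutations $\pi$, of the
matching means formed by the pairs $(x^\rP_{\pi(2i-1)},x^\rP_{\pi(2i)})$,
$i\leq\lfloor n_\rP/2\rfloor$.
The resulting estimator again has the form~\eqref{eq:form} and satisfies
Eq.~\eqref{eq:unbiased}.
Theorem~\ref{thm:main} therefore holds for it with $\lfloor n_\rP/2\rfloor$ in
place of $n_\rP$ in the last term of $S^\gamma_\PNPU$.
The negative class is treated in the same way.

\section{Proof of Generalization Error Bounds}
\label{app:upper}
We use the following lemma of \citet{Hoeffding}: if $Y$ has mean zero and
lies in an interval of length $c$, then
$\E[e^{\lambda Y}]\leq e^{\lambda^2c^2/8}$.
Suppose that $F$ is a function of $n$ independent variables and that
replacing any one of them changes $F$ by at most $c$.
If we reveal the variables one at a time, the lemma applies conditionally to
each increment of the conditional mean of $F$.
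This gives the bounded difference inequality \citep{McDiarmid}:
\begin{equation}
\E[e^{\lambda F}]\leq\exp\big(\lambda\E[F]+\lambda^2nc^2/8\big).
\label{eq:bd}
\end{equation}
Below, $w$ and $w'$ range over the ball of radius $C_w$.
All suprema are of continuous functions on this ball and are thus measurable.

We begin with a single matching mean.
\begin{lemma}
\label{lem:iid}
Let $\Mh$ be a matching mean of size $n$, let $\sigma\in\{\pm1\}$, and put
\[
D:=\sqrt n\,\sup_{f\in\cF}\sigma\big(\E[\Mh(f)]-\Mh(f)\big), \qquad
\mu:=2\sqrt2\,K+B/\sqrt2.
\]
Then $\E[e^{\lambda D}]\leq\exp(\lambda\mu+\lambda^2B^2/8)$ for all
$\lambda>0$.
\end{lemma}
\begin{proof}
Replacing one pair changes $D$ by at most $B/\sqrt n$.
By Eq.~\eqref{eq:bd}, it suffices to show $\E[D]\leq\mu$.

Extend the $n$ pairs to $2n$ i.i.d.\ pairs and put
$z_i:=\phi(x_i)-\phi(x'_i)$, so that $\|z_i\|\leq2C_\phi$.
Let $\psi$ be $\sigma\ell$ plus a constant, chosen so that $|\psi|\leq B/2$
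on $J$.
For a sign vector $s\in\{\pm1\}^{2n}$, define
\[
G(s):=\E\Big[\sup_w\sum_{i=1}^{2n}s_i\,\psi(w^\top z_i)\Big].
\]
If $\sum_is_i=0$, moving the expectation over the $n$ points with $s_i=+1$
inside the supremum gives $G(s)\geq\sqrt n\,\E[D]$.
An arbitrary $s$ can be brought to sum zero by $\frac12|\sum_is_i|$ sign
flips, and each flip changes $G$ by at most $B$.
Hence, for every $s$,
\begin{equation}
\sqrt n\,\E[D]\leq G(s)+\frac B2\Big|\sum_{i=1}^{2n}s_i\Big|.
\label{eq:flip}
\end{equation}

We now average over uniformly random $s$, independent of the pairs.
For fixed $z_i$ and any bounded function $V$ not depending on $s_i$,
\begin{align*}
2\E_{s_i}\sup_w\big[V(w)+s_i\psi(w^\top z_i)\big]
&=\sup_{w,w'}\big[V(w)+V(w')+\psi(w^\top z_i)-\psi(w'^\top z_i)\big]\\
&\leq\sup_{w,w'}\big[V(w)+V(w')+L\,|(w-w')^\top z_i|\big]\\
&=2\E_{s_i}\sup_w\big[V(w)+s_iL\,w^\top z_i\big].
\end{align*}
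In the last step, the absolute value is dropped by the symmetry between $w$
and $w'$.
Taking $V$ to be the sum of the other terms, we replace $\psi(w^\top z_i)$ by
$Lw^\top z_i$ for $i=1,\ldots,2n$ in turn.
The average of Eq.~\eqref{eq:flip} then gives
\[
\sqrt n\,\E[D]
\leq LC_w\E\Big\|\sum_{i=1}^{2n}s_iz_i\Big\|
 +\frac B2\E\Big|\sum_{i=1}^{2n}s_i\Big|
\leq\Big(2K+\frac B2\Big)\sqrt{2n}=\mu\sqrt n,
\]
because the two sums have second moments
$\sum_i\E\|z_i\|^2\leq2n(2C_\phi)^2$ and $2n$.
\end{proof}

Next, we pass to an arbitrary combination of matching means.
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $D_t$ be the variable of Lemma~\ref{lem:iid} for $\Mh_t$ and
$\sigma=\operatorname{sign}(a_t)$.
The weights $q_t:=|a_t|/(S\sqrt{n_t})$ sum to one, and
\[
\Delta:=\frac1S\sup_{f\in\cF}\big(\E[\Rh(f)]-\Rh(f)\big)\leq\sum_tq_tD_t.
\]
By convexity, for every $\lambda>0$,
\[
\E[e^{\lambda\Delta}]\leq\sum_tq_t\E[e^{\lambda D_t}]
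\leq\exp(\lambda\mu+\lambda^2B^2/8).
\]
Markov's inequality with $\lambda=4\epsilon/B^2$ yields
$\Pr(\Delta>\mu+\epsilon)\leq\exp(-2\epsilon^2/B^2)$.
Take $\epsilon=B\sqrt{\log(1/\delta)/2}$, for which $\mu+\epsilon=H(\delta)$.
\end{proof}

It remains to compare constants.
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Eq.~\eqref{eq:unbiased}, Section~\ref{sec:matchings}, and
Theorem~\ref{thm:general}, we need only $H(\delta)\leq h_\kappa(\delta/2)$.
Write $C=C_\ell$, $u=\sqrt{\log(1/\delta)}$, and
$v=\sqrt{\log(4/\delta)}\geq\max(1,u)$.
Since $B\leq4K$ and $C\geq1$,
\[
\sqrt2\,\big(H(\delta)-h_\kappa(\delta/2)\big)
=B(1+u)-4K(C-1)-2\kappa v\leq B(2+u-C)-2\kappa v.
\]
As $0<B\leq C$, it suffices to show $C(2+u-C)\leq2\kappa v$.
If $C\leq2$, the left side is at most $1+2u\leq3v$.
If $C\geq2$, it is at most $Cu\leq Cv$, which settles both $2\leq C\leq3$ and
the case $\kappa=C/2$.
If $C>3$ and $u\leq C$, it equals $3u+(C-3)u-C(C-2)\leq3v$.
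\end{proof}

\section{Proof of Optimality}
\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p_\rP$ and $p_\rN$ be uniform on $[0,1]$ and $[-1,0)$, respectively,
with $\theta_\rP=\theta_\rN=1/2$.
Let $\phi$ be the indicator of $[0,\infty)$, let $C_w=C_\phi=1$, and take
\[
\ell(m)=C\min(1,\max(0,1-m)).
\]
The assumptions hold with $L=C_\ell=C$.
Fix the function $f$ given by $w=1$.
A positive-negative pair has margin $1$ and loss $0$, so $I(f)=0$.
A pair from a single class has margin $0$ and loss $C$.

Take $n_\rU=n$ and $n_\rP=n_\rN=n^2$.
Let $T$ be the number of unlabeled samples in $[0,1]$, which is binomial with
parameters $n$ and $1/2$, and put $\xi_n:=(2T-n)/\sqrt n$.
Then
\[
\Rh^\gamma_\PNPU(f)=-\Rh^\gamma_\PNNU(f)=\frac{\gamma C\xi_n}{\sqrt n},
\qquad
S^\gamma_\PNPU=S^\gamma_\PNNU=\frac{2\gamma+n^{-1/2}}{\sqrt n}.
\]
With $\eta:=h_\kappa(\delta/3)$, the two enlarged bounds require
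\[
0\leq\pm\gamma C\xi_n+\eta\,(2\gamma+n^{-1/2}).
\]
Let $Q$ be the upper tail of the standard normal distribution.
By the central limit theorem, the probability that either given inequality
fails tends to $Q(2\eta/C)$ as $n\to\infty$ with $\delta$ fixed.
Now $\log Q(x)\sim-x^2/2$ as $x\to\infty$, and
$\eta\sim\kappa\sqrt{2\log(1/\delta)}$ as $\delta\to0$.
Therefore,
\[
Q(2\eta/C)=\delta^{(2\kappa/C)^2+o(1)}.
\]
Since $2\kappa<C$, this exceeds $\delta$ for all sufficiently small $\delta$.
For each such $\delta$, any sufficiently large $n$ gives the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2002)]{BM}
P.~L. Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: Risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{CLV}
S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis.
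Ranking and empirical minimization of $U$-statistics.
\emph{The Annals of Statistics}, 36(2):844--874, 2008.

\bibitem[Cl\'emen\c{c}on et~al.(2016)]{CCB}
S.~Cl\'emen\c{c}on, I.~Colin, and A.~Bellet.
Scaling-up empirical risk minimization: Optimization of incomplete
$U$-statistics.
\emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1501.02629.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Janson(2004)]{Janson}
S.~Janson.
Large deviations for sums of partly dependent random variables.
\emph{Random Structures \& Algorithms}, 24(3):234--248, 2004.

\bibitem[Kumagai et~al.(2026)]{Kumagai}
A.~Kumagai, T.~Iwata, H.~Takahashi, T.~Nishiyama, K.~Adachi, and Y.~Fujiwara.
AUC maximization from biased positive-unlabeled data with confidence.
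arXiv:2609.10928, 2026.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Maurer and Pontil(2019)]{MP}
A.~Maurer and M.~Pontil.
Uniform concentration and symmetrization for weak interactions.
arXiv:1902.01911, 2019.

\bibitem[McDiarmid(1989)]{McDiarmid}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188.
Cambridge University Press, 1989.

\bibitem[Meir and Zhang(2003)]{MZ}
R.~Meir and T.~Zhang.
Generalization error bounds for Bayesian mixture algorithms.
\emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem[Pitcan(2017)]{Pitcan}
Y.~Pitcan.
Concentration inequalities for U-statistics: A survey with explicit constants.
arXiv:1712.06160, first version 2017.

\bibitem[Sakai et~al.(2018a)]{Sakai}
T.~Sakai, G.~Niu, and M.~Sugiyama.
Semi-supervised AUC optimization based on positive-unlabeled learning.
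\emph{Machine Learning}, 107:767--794, 2018a.
Statements and numbering refer to arXiv:1705.01708.

\bibitem[Sakai et~al.(2018b)]{SakaiCorr}
T.~Sakai, G.~Niu, and M.~Sugiyama.
Correction to: Semi-supervised AUC optimization based on positive-unlabeled
learning.
\emph{Machine Learning}, 107:795, 2018b.

\bibitem[Tolstikhin et~al.(2015)]{TZB}
I.~Tolstikhin, N.~Zhivotovskiy, and G.~Blanchard.
Permutational Rademacher complexity: A new complexity measure for
transductive learning.
arXiv:1505.02910, 2015.

\bibitem[Usunier et~al.(2005)]{Usunier}
N.~Usunier, M.-R. Amini, and P.~Gallinari.
Generalization error bounds for classifiers trained with interdependent data.
In \emph{Advances in Neural Information Processing Systems 18},
pages 1369--1376, 2005.

\end{thebibliography}

\end{document}
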